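# An elementary proof of the random Fourier feature guarantee for dequantizing quantum machine learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Sweke et al. bounds the resources with which ridge regression on *random Fourier features* (RFF) matches the best model of a *parameterized quantum circuit* (PQC). Its proof rests on the operator-theoretic analysis of Rudi and Rosasco. We give a short, self-contained proof from Markov's inequality and the normal equations. The theorem as printed is false, and we show by counterexample that it needs three corrections: two to its constants and one to its hypotheses. We prove the corrected theorem for the same estimator and at the same rate, with fewer features and a better dependence on the confidence level.

## 1 Introduction

Many models in variational quantum machine learning are trigonometric polynomials whose frequencies can be read off from the circuit [SSM21]. A classical learner can therefore sample some of these frequencies and fit a linear model to the resulting features. Ref. [LTD+23] proposed this use of random Fourier features [RR07] as a means of *dequantization*. Sweke et al. then asked how many data points $n$ and features $M$ are needed to match the true risk of the best PQC model. Their main result [SRJ+25, Theorem 1] asserts that the gap is $O(1/\sqrt n)$ once $M$ is of order $\sqrt n\log n$.

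The work in that proof is done by the generalization bound of Ref. [RR17], which relies on concentration inequalities for random operators. So do its refinements, from Ref. [LTOS21] to the recent Ref. [Wan26]. The elementary analysis of ridge regression in Ref. [MR22] avoids these tools, but treats fixed features and well-specified models, in expectation.

The closest earlier work is that of Lanthaler and Nelsen [LN23], who avoided matrix concentration and removed the factor $\log n$. They bound in turn the empirical risk, the norm of the trained weights and the generalization gap. Their Theorem 3.4 does not give the guarantee needed here. It requires $n\ge\lambda^{-2}\log(16/\delta)$, which excludes the regularization $\lambda=1/\sqrt n$. More importantly, it multiplies the misspecification error by a large constant, so the bound need not tend to zero when the regression function lies outside the model space.

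In this work we do the following:

1. We prove the guarantee from three short lemmas, each proved in full. No operator concentration, effective dimension, truncation or uniform convergence is used.
2. We show that the printed statement is false, so that no proof of it exists. Each of the three changes we make answers an explicit counterexample.

Section 2 fixes notation and Section 3 recalls the printed statement. Section 4 contains our results, which Sections 5 and 6 discuss. The proofs are in the appendices.

## 2 Setting and preliminaries

### 2.1 Statistical learning framework

Let $P$ be a distribution on $[0,2\pi)^d\times\mathbb R$ with $|y|\le b$ almost surely, where $b>0$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$, and $|\cdot|$ for the Euclidean norm. The *true risk* of a function $h$ of $x$ is $R(h)=\|y-h\|^2$. The learner receives $n$ independent samples $(x_i,y_i)$ from $P$. Logarithms are natural.

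### 2.2 PQC models and PQC-kernels

Consider a circuit in which data enters through gates $e^{-iHx_j}$. Diagonalizing these gates shows that every function it realizes has the form
$$
f(x)=\sum_{\omega\in\Omega}\big(a_\omega\cos(\omega\cdot x)+a'_\omega\sin(\omega\cdot x)\big). \tag{1}
$$
Here the finite set $\Omega$ contains $0$ and one member of each pair $\pm\omega$ of frequencies of the encoding [SSM21]. Let $\mathcal F$ be the space of all functions of this form. Let $f^*\in\mathcal F$ minimize $R$ among the functions the circuit realizes.

A strictly positive probability distribution $p$ on $\Omega$ defines the kernel
$$
K(x,x')=\sum_{\omega\in\Omega}p(\omega)\cos\big(\omega\cdot(x-x')\big).
$$
Uniform $p$ gives the PQC-kernel of Ref. [SRJ+25], and general $p$ gives its re-weighted versions. We treat all of them at once. The reproducing kernel Hilbert space (RKHS) of $K$ is $\mathcal F$, and $\|f\|_K^2$ is the minimum of $\sum_\omega(a_\omega^2+a_\omega'^2)/p(\omega)$ over all representations (1) [SC08, Theorem 4.21]. The *kernel integral operator* is $(Th)(x)=\mathbb E_{x'}[K(x,x')h(x')]$, and $\|T\|$ is its operator norm.

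### 2.3 Ridge regression with random Fourier features

Let $\nu=(\omega,\gamma)$, with $\omega\sim p$ and $\gamma$ independent and uniform on $[0,2\pi)$. Put $\psi_\nu(x)=\sqrt2\cos(\omega\cdot x+\gamma)$. Averaging over $\gamma$ gives $K(x,x')=\mathbb E_\nu[\psi_\nu(x)\psi_\nu(x')]$. Since $K(x,x)=1$, it follows that
$$
\langle h,Th\rangle=\mathbb E_\nu\langle h,\psi_\nu\rangle^2\le\|h\|^2. \tag{2}
$$
Given a minimizing representation of $f\in\mathcal F$, put $\alpha(\nu)=\sqrt2\,(a_\omega\cos\gamma-a'_\omega\sin\gamma)/p(\omega)$. The same averaging gives
$$
f=\mathbb E_\nu[\alpha(\nu)\psi_\nu],\qquad \mathbb E_\nu[\alpha(\nu)^2]=\|f\|_K^2. \tag{3}
$$
In particular, $|f(x)|\le\|f\|_K$ by Cauchy–Schwarz.

The RFF algorithm draws $\nu_1,\dots,\nu_M$ independently of each other and of the data, and sets
$$
\phi(x)=\tfrac1{\sqrt M}\big(\psi_{\nu_1}(x),\dots,\psi_{\nu_M}(x)\big),\qquad h_w(x)=w\cdot\phi(x).
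$$
Note that $|\phi(x)|^2\le2$. The output is $\hat f=h_{\hat w}$, where $\hat w$ minimizes
$$
\frac1n\sum_{i=1}^n\big(y_i-h_w(x_i)\big)^2+\lambda|w|^2,\qquad \lambda=\frac1{\sqrt n}.
$$

## 3 The dequantization guarantee of Sweke et al.

Suppose that $\|f^*\|_K\le C$, and let $\delta\in(0,1]$. Ref. [SRJ+25] defines
$$
n_0=\max\Big\{4\|T\|^2,\Big(528\log\tfrac{1112\sqrt2}{\delta}\Big)^2\Big\},\qquad c_0=36\Big(3+\frac2{\|T\|}\Big),
$$
$$
c_1=8\sqrt2\Big(4b+\tfrac5{\sqrt2}C+2\sqrt{2C}\Big).
$$
After eliminating the accuracy parameter $\epsilon$, its Theorem 1 says that if
$$
n\ge n_0\quad\text{and}\quad M\ge c_0\sqrt n\,\log\frac{108\sqrt n}{\delta}, \tag{4}
$$
then, with probability at least $1-\delta$,
$$
R(\hat f)-R(f^*)\le\frac{c_1\log^2(1/\delta)}{\sqrt n}. \tag{5}
$$

There are three difficulties. Firstly, the risk is quadratic in the scale of the labels, whereas $c_1$ grows linearly. Secondly, the right side of Eq. (5) vanishes as $\delta\to1$, while Ref. [RR17] has $\log(18/\delta)$ in this place. Thirdly, Ref. [RR17] compares $\hat f$ with the risk minimizer over the *whole* RKHS. Its restatement as Theorem 3 of Ref. [SRJ+25] uses the minimizer over a *ball*, and that substitution is not valid. This leaves the following question.

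**Question 1 (Competing with a suboptimal model).** How many features suffice for $R(\hat f)-R(f^*)=O(1/\sqrt n)$ with high probability, when $f^*$ need not minimize the risk over $\mathcal F$?

## 4 Elementary guarantees for RFF-based linear regression

### 4.1 The residual of a model

**Definition 1 (Residual and residual alignment).** For $f\in\mathcal F$, the *residual* $\rho$ is the orthogonal projection of $y-f$ onto $\mathcal F$ in $L^2(P)$. The *residual alignment* is
$$
\tau(f)=\frac{\langle\rho,T\rho\rangle}{\|\rho\|^2}\quad\text{if }\rho\ne0,\qquad \tau(f)=1\quad\text{if }\rho=0.
$$

By Eq. (2), and since the features span $\mathcal F$, we have $0<\tau(f)\le1$. Expanding the square shows that, for every $h\in\mathcal F$,
$$
R(h)-R(f)=\|h-f\|^2-2\langle\rho,h-f\rangle. \tag{6}
$$
Thus $\rho=0$ exactly when $f$ minimizes the risk over $\mathcal F$, which is the case treated in Ref. [RR17].

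### 4.2 Efficiency of RFF for matching a PQC model

We can now answer Question 1. The proof is in Appendix A.

**Theorem 1 (RFF against any model of bounded norm).** *Let $f\in\mathcal F$ satisfy $\|f\|_K\le C$. Let $\delta\in(0,1]$ and $\ell=\log(18/\delta)$. If*
$$
n\ge256\,\ell^2\quad\text{and}\quad M\ge\min\Big\{\frac{14\sqrt n}{\tau(f)},\ 4n\Big\},
$$
*then, with probability at least $1-\delta$,*
$$
R(\hat f)-R(f)\le\frac{40\,(b^2+C^2)\,\ell^{3/2}}{\sqrt n}.
$$

The idea is as follows. For fixed features, the normal equations show that $\hat w$ nearly minimizes the regularized true risk. It is therefore enough that *one* good weight vector exists. Eq. (3) supplies such a vector by Monte Carlo sampling, but only with constant probability, because we control only the second moment of $\alpha$. We therefore split the features into about $\ell$ blocks, and with high probability some block succeeds. The algorithm does not need to know which one.

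The next statement, proved in Appendix B, restores the original parameters.

**Corollary 1 (Theorem 1 of Ref. [SRJ+25], corrected).** *Suppose that $\|f^*\|_K\le C$ and that Eq. (4) holds. Assume any one of the following:*

- *(a) Some minimizer of $R$ over $\mathcal F$ has RKHS norm at most $C$.*
- *(b) The distribution $p$ is uniform, the inputs are uniform and $\Omega\subset\mathbb Z^d$.*
- *(c) $\tau(f^*)\ge\|T\|/60$.*
- *(d) $M\ge4n$.*

*Put $\beta=\max\{b,C\}$. Then, with probability at least $1-\delta$,*
$$
R(\hat f)-R(f^*)\le\frac{\beta c_1\log^{3/2}(18/\delta)}{\sqrt n}. \tag{7}
$$
*The gap is thus at most $\epsilon$ once $n\ge\beta^2c_1^2\log^3(18/\delta)/\epsilon^2$. Moreover, Eq. (5) holds exactly as printed if $b,C\le1$ and $\delta\le1/100$. For arbitrary $b$ and $C$, it holds for all sufficiently small $\delta$.*

Case (a) is what a valid application of Theorem 1 of Ref. [RR17] covers, and the other cases go beyond it. Case (b) is the unweighted PQC-kernel, under the assumptions with which Ref. [SRJ+25] evaluates $\|T\|$. It places no further condition on the labels or on the expressivity of the circuit.

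### 4.3 Lower bounds and the need for corrections

None of the three corrections can simply be omitted. The following examples, constructed in Appendix C, use the unweighted PQC-kernel with $d=1$.

**Proposition 1 (Counterexamples).**

1. *For every $a>0$ there are a circuit and a distribution with $b=a$, $C=\sqrt2a$ and $\|T\|=1$ such that, for all $n$ and $M$, almost surely*
$$R(\hat f)-R(f^*)\ge \frac{a^2}{9n}.$$
2. *For every $M\ge2$ there are a circuit and a distribution with $b=C=1$ and $\|T\|\ge1/2$ such that, for every $n$, with probability at least $1/4$,*
$$R(\hat f)-R(f^*)\ge\frac1{4\sqrt M}.$$

In the first example, fix $n$ and $M$ satisfying Eq. (4) for $\delta=1/2$, and hence for all larger $\delta$. Letting $a\to\infty$ contradicts Eq. (5), since $c_1=O(a)$. Letting $\delta\to1$ with $a$ fixed contradicts it again. This accounts for the factor $\beta$ and the constant inside the logarithm in Eq. (7).

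In the second example $c_0\le252$, so $M=\lceil252\sqrt n\log(108\sqrt n/\delta)\rceil$ satisfies Eq. (4) for large $n$. Fix $\delta<1/4$. With probability greater than $\delta$, the gap is then at least of order $n^{-1/4}(\log n)^{-1/2}$. Without an additional hypothesis, even the *rate* in Eq. (5) therefore fails.

**Summary:** Order $\sqrt n$ features give the rate $1/\sqrt n$ when the residual alignment is bounded below. Order $n$ features always suffice, and in the worst case they are necessary.

## 5 Discussion and conclusions

The proof is short because it never compares the random kernel operator with $T$. Such a comparison controls all functions at once, whereas the guarantee involves only $f^*$ and its residual.

Theorem 1 also contains no reference to $\|T\|$. With $M=4n$, polynomial bounds on $b$ and $\|f^*\|_K$, together with an efficient sampler for $p$, already give efficient dequantization. Concentration of $p$ need not be assumed separately. This is consistent with the lower bounds of Ref. [SRJ+25]. For uniform inputs and integer frequencies one has $\|f^*\|^2\le C^2\max_\omega p(\omega)$, so a non-negligible $f^*$ of polynomial RKHS norm forces $p$ to be concentrated. A related observation is reported in Ref. [Sen26, Section 10.30.9], where $\|T\|$ is made large by adding weight to the zero frequency.

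## 6 Future directions

**Dependence on the confidence level:** We do not know whether $\ell^{3/2}$ in Theorem 1 can be replaced by $\ell$ through an equally short argument.

**Fast rates:** Ref. [RR17] also obtains faster rates under source and capacity conditions. It would be interesting to see whether the block argument simplifies those proofs.

## Appendix A: Proof of Theorem 1

Throughout, $\ell\ge\log18$, so that $\sqrt\ell\ge1.7$. We write
$$
F(w)=R(h_w)+\lambda|w|^2
$$
for the regularized true risk.

The first lemma is a standard Bernstein inequality for vectors. We include a proof, which is a variant of the smooth potential argument of Ref. [Pin94].

**Lemma 1 (Averages of vectors).** *Let $\xi_1,\dots,\xi_N$ be independent copies of a random vector $\xi$ in a Euclidean space, and let $\sigma>0$. Suppose that $\mathbb E|\xi|^2\le\sigma^2$ and $|\xi|\le\frac\sigma2\sqrt{N/\ell}$. Then, except with probability at most $e^{1-\ell}$,*
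$$
\Big|\frac1N\sum_i\xi_i-\mathbb E\xi\Big|\le2\sigma\sqrt{\ell/N}.
$$

*Proof.* Let $H(v)=\exp\sqrt{1+|v|^2}$. For $|z|\le1$, the function $u(t)=\sqrt{1+|v+tz|^2}$ satisfies $u\ge1$, $|u'|\le|z|$ and $u'^2+uu''=|z|^2$. Hence $u''\ge0$, and for $t\in[0,1]$,
$$
(e^u)''=e^u(u'^2+u'')\le e^tH(v)|z|^2.
$$
Since $\int_0^1(1-t)e^t\,dt<1$, Taylor's formula gives
$$
H(v+z)\le H(v)(1+|z|^2)+\nabla H(v)\cdot z.
$$
The vectors $z_i=\sqrt{\ell/N}\,(\xi_i-\mathbb E\xi)/\sigma$ are independent and centered, with $|z_i|\le1$ and $\mathbb E|z_i|^2\le\ell/N$. Adding them one at a time gives $\mathbb EH(\sum_iz_i)\le e(1+\ell/N)^N\le e^{1+\ell}$. By Markov's inequality, $|\sum_iz_i|>2\ell$ has probability at most $e^{1-\ell}$. ∎

The second lemma handles the data. Its comparison of the empirical and population normal equations is classical; see Ref. [SZ07].

**Lemma 2 (Ridge regression with fixed features).** *Fix $\nu_1,\dots,\nu_M$, and let $n\ge256\ell^2$. Except with probability at most $2e^{1-\ell}$ over the data,*
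$$
F(\hat w)\le\min_wF(w)+37\,b^2\ell^{3/2}\lambda.
$$

*Proof.* Let $\bar w$ minimize $F$, and put $\xi=(y-h_{\bar w}(x))\phi(x)$. Stationarity gives $\mathbb E\xi=\lambda\bar w$. From $F(\bar w)\le F(0)\le b^2$ we get $\mathbb E|\xi|^2\le2b^2$ and $|\bar w|\le bn^{1/4}$. As $n^{1/4}\ge4\sqrt\ell$,
$$
|\xi|\le\sqrt2b\,(1+\sqrt2n^{1/4})\le2\sqrt2b\,n^{1/4}\le\tfrac{\sqrt2b}2\sqrt{n/\ell}.
$$
Put $g=\frac1n\sum_i\xi_i-\lambda\bar w$, where $\xi_i$ is $\xi$ evaluated at $(x_i,y_i)$. Let $\Sigma=\mathbb E[\phi\phi^\top]$, and let $\hat\Sigma$ be its empirical version. Apply Lemma 1 to $\xi$ with $\sigma=\sqrt2b$. Apply it also to $\phi\phi^\top$, viewed as a vector of Frobenius norm at most $2$, with $\sigma=2$. Except with probability at most $2e^{1-\ell}$,
$$
|g|^2\le8b^2\ell\lambda^2,\qquad \|\Sigma-\hat\Sigma\|_{\mathrm{Fr}}\le4\sqrt\ell\,\lambda.
$$
The normal equations for $\hat w$ say that $s=\hat w-\bar w$ solves $(\hat\Sigma+\lambda I)s=g$. Thus $|s|\le|g|/\lambda$, and
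$$
F(\hat w)-F(\bar w)=s^\top(\Sigma+\lambda I)s=s^\top g+s^\top(\Sigma-\hat\Sigma)s\le(1+4\sqrt\ell)\frac{|g|^2}\lambda\le37\,b^2\ell^{3/2}\lambda.\qquad∎
$$

The third lemma handles the features. It combines Maurey's sampling argument [Pis81], used for random features in Ref. [RR08], with the familiar device of boosting confidence by independent repetition.

**Lemma 3 (One good block).** *Let $\|f\|_K\le C$ and $M\ge\ell$. Except with probability at most $e^{1-\ell}$ over the features, some $w\in\mathbb R^M$ satisfies*
$$
Z(w):=|w|^2+\frac M2\|h_w-f\|^2\le11\,C^2\ell.
$$

*Proof.* Choose $k=\lfloor\ell\rfloor$ disjoint blocks of indices, each of size $m=\lfloor M/k\rfloor\ge M/(2\ell)$. For a block $B$, set $w_j=\sqrt M\alpha(\nu_j)/m$ for $j\in B$, and $w_j=0$ otherwise. By Eq. (3), $h_w=\frac1m\sum_{j\in B}\alpha(\nu_j)\psi_{\nu_j}$ is an average of independent terms with mean $f$, and
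$$
\mathbb E|w|^2\le\frac{MC^2}m,\qquad \mathbb E\|h_w-f\|^2\le\frac{2C^2}m.
$$
Hence $\mathbb EZ(w)\le4C^2\ell$. By Markov's inequality, the block fails with probability at most $4/11<1/e$. The blocks are independent, so all of them fail with probability at most $e^{-k}\le e^{1-\ell}$. ∎

*Proof of Theorem 1.* Write $\tau=\tau(f)$. The hypotheses imply $M\ge14\sqrt n\ge32\ell$. Take $w$ from Lemma 3 and put $\eta=\|h_w-f\|$. We claim that, outside one further event of probability at most $e^{1-\ell}$,
$$
\min F\le R(f)+(22C^2\ell+2b^2)\lambda. \tag{8}
$$
Given this, apply Lemma 2 conditionally on the features and use $R(\hat f)\le F(\hat w)$. We obtain
$$
R(\hat f)-R(f)\le\big(37b^2\ell^{3/2}+22C^2\ell+2b^2\big)\lambda\le40(b^2+C^2)\ell^{3/2}\lambda,
$$
with total failure probability at most $4e^{1-\ell}<\delta$. It remains to prove Eq. (8).

*Case 1: $\rho=0$.* By Eq. (6) and $\lambda M\ge2$,
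$$
F(w)-R(f)=\eta^2+\lambda|w|^2\le\lambda Z(w).
$$
This already completes the proof under the hypothesis of Ref. [RR17].

*Case 2: $M\ge4n$.* Since $\|\rho\|\le\|y-f\|\le b+C$, the cross term in Eq. (6) is at most $\lambda(b+C)^2+\eta^2/\lambda$. As $1+1/\lambda\le\lambda M/2$,
$$
F(w)-R(f)\le\lambda\big(Z(w)+2b^2+2C^2\big).
$$

*Case 3: $\rho\ne0$ and $\tau M\ge14\sqrt n$.* We shift $w$ so that the cross term vanishes. Let $r=\rho/\|\rho\|$ and $v_j=\langle r,\psi_{\nu_j}\rangle/\sqrt M$. Then
$$
\langle r,h_v\rangle=|v|^2=\frac1M\sum_j\langle r,\psi_{\nu_j}\rangle^2.
$$
The summands lie in $[0,2]$ and have mean $\tau$ by Eq. (2). Since $\tau M\ge32\ell$, Lemma 1 applies with $\sigma^2=2\tau$. It gives $|v|^2\ge\tau/2$, except with probability at most $e^{1-\ell}$.

Put $u=\langle r,f-h_w\rangle\,v/|v|^2$. Then $\langle\rho,h_{w+u}-f\rangle=0$ and $|u|^2\le2\eta^2/\tau$. Using Eq. (6), $\|h_u\|^2\le2|u|^2$ and $\lambda,\tau\le1$, we find
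$$
F(w+u)-R(f)\le2\eta^2+4|u|^2+2\lambda|w|^2+2\lambda|u|^2\le2\lambda|w|^2+\frac{14\eta^2}\tau\le2\lambda Z(w).
$$

In each case, Eq. (8) follows from $Z(w)\le11C^2\ell$. ∎

## Appendix B: Proof of Corollary 1

Eq. (4) implies $n\ge256\ell^2$ and $\log(108\sqrt n/\delta)\ge12$. Therefore $M\ge864\sqrt n/\|T\|$. Since $864>14\cdot60$, Theorem 1 applies to $f^*$ in cases (c) and (d).

In case (b), the trigonometric functions are orthogonal, so they diagonalize $T$. On $\mathcal F$ the eigenvalues are $1/|\Omega|$ for the constant function and $1/(2|\Omega|)$ otherwise, and $T$ vanishes on the orthogonal complement. Hence $\tau(f^*)\ge\|T\|/2$, and (c) holds.

In case (a), apply Theorem 1 to the minimizer. It has $\tau=1\ge\|T\|$, and its risk is at most $R(f^*)$.

Since $c_1\ge40(b+C)$, we have $40(b^2+C^2)\le\beta c_1$, which gives Eq. (7). Finally, Eq. (7) implies Eq. (5) whenever $\beta\le\log^2(1/\delta)/\log^{3/2}(18/\delta)$. This ratio increases to infinity as $\delta$ decreases to $0$, and it exceeds $1$ at $\delta=1/100$. ∎

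## Appendix C: Proof of Proposition 1

Both examples use the following circuit. Prepare $N-1$ qubits in the state $|0\rangle$ and apply $e^{-ixY/2}$ to each. On the first qubit, apply the trainable gate $e^{-i\theta Y/2}$ and measure $aX$. Here $X$ and $Y$ are Pauli matrices. The encoding has $\Omega=\{0,\dots,N-1\}$. The circuit realizes the functions $a\sin(x+\theta)$, each of RKHS norm $a\sqrt N$.

For the first claim, take $N=2$ and let $(x,y)=(\pi/2,a)$ almost surely. Then $\|T\|=1$ and $R(f^*)=0$. With $\kappa=|\phi(\pi/2)|^2\le2$, the normal equations give $\hat f(\pi/2)=a\kappa/(\kappa+\lambda)$. Hence
$$
R(\hat f)=\frac{a^2\lambda^2}{(\kappa+\lambda)^2}\ge\frac{a^2}{9n}.
$$

For the second claim, take $N=M$ and $a=1/\sqrt M$. Let $x=0$ with probability $1/2$, and let $x$ be uniform otherwise. Set $y=\sin x$. Then we may take $b=C=1$. Testing $T$ on the indicator function of $\{0\}$ gives $\|T\|\ge1/2$.

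With probability $(1-1/M)^M\ge1/4$, the frequency $1$ is never drawn. Every sampled feature is then orthogonal to $y$ in $L^2(P)$, because the atom contributes nothing ($\sin0=0$) and distinct frequencies are orthogonal under the uniform measure. Thus $R(\hat f)\ge\|y\|^2=1/4$, whatever the data. Choosing $\theta=0$ shows that $R(f^*)\le(1-a)^2/4$. The gap is therefore at least $(2a-a^2)/4\ge a/4=1/(4\sqrt M)$. ∎

## References

[LN23] S. Lanthaler and N. H. Nelsen. "Error bounds for learning with vector-valued random features". NeurIPS (2023). arXiv:2305.17170.

[LTD+23] J. Landman, S. Thabet, C. Dalyac, H. Mhiri and E. Kashefi. "Classically approximating variational quantum machine learning with random Fourier features". ICLR (2023). arXiv:2210.13200.

[LTOS21] Z. Li, J.-F. Ton, D. Oglic and D. Sejdinovic. "Towards a unified analysis of random Fourier features". J. Mach. Learn. Res. 22 (2021). arXiv:1806.09178.

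[MR22] J. Mourtada and L. Rosasco. "An elementary analysis of ridge regression with random design" (2022). arXiv:2203.08564.

[Pin94] I. Pinelis. "Optimum bounds for the distributions of martingales in Banach spaces". Ann. Probab. 22 (1994), 1679–1706.

[Pis81] G. Pisier. "Remarques sur un résultat non publié de B. Maurey". Séminaire d'Analyse Fonctionnelle, École Polytechnique (1980–1981).

[RR07] A. Rahimi and B. Recht. "Random features for large-scale kernel machines". NeurIPS (2007).

[RR08] A. Rahimi and B. Recht. "Weighted sums of random kitchen sinks: Replacing minimization with randomization in learning". NeurIPS (2008).

[RR17] A. Rudi and L. Rosasco. "Generalization properties of learning with random features". NeurIPS (2017). arXiv:1602.04474.

[SC08] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer (2008).

[Sen26] S. Senge. "LAIF: Autoresearch for the rest of us. A framework for open computational problems, with its results of October and November 2026" (2026). arXiv:2612.01141.

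[SRJ+25] R. Sweke, E. Recio-Armengol, S. Jerbi, E. Gil-Fuster, B. Fuller, J. Eisert and J. J. Meyer. "Potential and limitations of random Fourier features for dequantizing quantum machine learning". Quantum 9, 1640 (2025). arXiv:2309.11647.

[SSM21] M. Schuld, R. Sweke and J. J. Meyer. "Effect of data encoding on the expressive power of variational quantum-machine-learning models". Phys. Rev. A 103, 032430 (2021).

[SZ07] S. Smale and D.-X. Zhou. "Learning theory estimates via integral operators and their approximations". Constr. Approx. 26 (2007), 153–172.

[Wan26] C. Wang. "On the optimality of random features under general conditions: Misspecified cases and robust learning" (2026). arXiv:2610.18333.
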